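\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\sF}{\mathsf F}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Optimal Trading Filters from a Positivity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In stationary quadratic trading with transient price impact, the optimal position is a causal filter applied to a conditional forecast. Smerlak recently derived this rule under a range condition and a density condition on the Wiener--Hopf factor of the friction, and verified them for his markets with two families of regularizers. We give a simpler proof of the rule for these markets. Both conditions follow from the sign of one inner product, and one fixed filter supplies that sign in every case. For the closed-form factors, a check of the phase is enough. The concluding completion of the square is classical and is unchanged. The same criterion shows that neither condition need be assumed: the rule holds for every scalar friction symbol that is bounded away from zero, logarithmically integrable, and finite almost everywhere for the spectral measure of each observable.
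\end{abstract}
\maketitle
\raggedbottom

\section{Introduction}

An investor whose trades move prices cannot follow a forecast instant by instant. Impact fades gradually, exponentially in some models \citep{ObizhaevaWang} and algebraically in others \citep{Bouchaud}, so the cost of an order depends on the orders before it. The best position therefore reflects both the expected future of the signal and the past of the book.

\citet{Smerlak} solved the stationary quadratic version of this problem. His main result, Proposition~1 of that paper, gives the optimal position, its value, and the loss relative to foresight in terms of a causal factor of the friction. The derivation has two parts. One shows that the factor maps the admissible positions onto the adapted observables, and that admissible positions are dense. The other completes a square in the transformed variable. The proposition takes the first part as a hypothesis, which is then verified by approximation, using one family of regularizers for friction of at most quadratic growth and another for power-law impact with decaying exposure. This first part carries the content: for a causal filter, the range hypothesis is equivalent to the policy formula (Section~\ref{sec:scope}).

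In this paper we replace the approximation by an orthogonality argument. Suppose a causal filter produces an adapted output. The unpredictable part of its input is then orthogonal to its own image under the filter, so it must vanish if the frequency response has positive real part. This observation gives the range condition in two lines and density in one more. It covers all the markets of Ref.~\citep{Smerlak} at once, without convergence estimates for regularizers. Our criterion contains the original proposition as a special case, and a further short argument removes its two hypotheses altogether. We do not shorten the completion of the square, which is all that remains once the range condition is granted.

The ingredients are classical. Factorization followed by projection is the method of \citet{Wiener}, in the form given by \citet{BodeShannon}. It was developed for compressions of operators by \citet{DevinatzShinbrot} and for quadratic control by \citet{Staffans} and \citet{WeissWeiss}. The link between positivity and causality comes from network and feedback theory \citep{Youla,Willems}. \citet{Picard} use it to prove causality of solution operators for evolution equations. \citet{Kryhin} use a fixed analytic weight to treat scale-free spectra in Wiener filtering. Our contribution is to apply positivity to the adaptedness constraint of the trading problem. The trading formulas themselves are those of Ref.~\citep{Smerlak}.

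Section~\ref{sec:model} states the solution and explains the argument. Section~\ref{sec:explicit} recovers the explicit policies, and Section~\ref{sec:scope} compares the two proofs. Appendix~\ref{app:short} contains the short proof. Appendix~\ref{app:analytic} proves the standard fact about analytic filters on which both derivations rely, and extends the result to general friction.

\section{Optimal trading filters}\label{sec:model}

We first fix the setting, which is that of Ref.~\citep{Smerlak}. We then state the solution and reduce it to one inequality.

\subsection{The stationary problem}\label{sec:setting}

\paragraph{Observables.}
Let $(\sU_t)_{t\in\R}$ be a strongly continuous group of measure-preserving shifts, and let $(\F_t)$ be a shift-covariant filtration. The observables form a closed real subspace $\cH$ of $L^2$, invariant under the shifts and under $\sP=\E[\,\cdot\mid\F_0]$. An element $x$ stands for the process $x_t=\sU_tx$, and $\langle x,y\rangle=\E[xy]$. The adapted subspace $\cM=\sP\cH$ satisfies $\sU_{-s}\cM\subset\cM$ for $s\geq0$. The return predictor is any $\alpha\in\cM$.

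\paragraph{Filters.}
Write $E_x$ for the spectral measure of $x$, of total mass $\|x\|^2$. By the spectral theorem, a Borel symbol with $\phi(-\omega)=\overline{\phi(\omega)}$ defines a filter $\Phi$ with
\begin{equation}\label{eq:spectral}
\|\Phi x\|^2=\int|\phi|^2dE_x,\qquad
\langle x,\Phi x\rangle=\int\re\phi\,dE_x,
\end{equation}
on the domain where the first integral is finite. The lag $\sU_{-s}$ has symbol $e^{i\omega s}$. A filter is \emph{causal} if it maps the adapted elements of its domain into $\cM$. An example is the exponential moving average $\sR=\int_0^\infty e^{-s}\sU_{-s}\,ds$, with symbol $(1-i\omega)^{-1}$.

\paragraph{Friction.}
A position $\pi$ is built at trading rate $u=(\partial_t+\beta)\pi$, where $\beta\geq0$ is the decay rate of exposure. An inventory penalty $\lambda\geq0$ and an impact spectrum $\widehat g\geq0$ give the friction symbol
\[
\widehat f(\omega)=\lambda+(\beta^2+\omega^2)\widehat g(\omega).
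\]
We use only that $\widehat f$ is even and Borel, with
\begin{equation}\label{eq:assumptions}
\begin{gathered}
\inf\widehat f>0,\qquad
\int\frac{|\log\widehat f(\omega)|}{1+\omega^2}\,d\omega<\infty,\\
\widehat f<\infty\quad E_x\text{-a.e. for every }x\in\cH.
\end{gathered}
\end{equation}
When $\widehat f(0)=\infty$, the last condition excludes shift-invariant observables. The investor maximizes
\begin{equation}\label{eq:objective}
J(\pi)=\langle\alpha,\pi\rangle-\|\pi\|_F^2,\qquad
\|\pi\|_F^2=\tfrac12\int\widehat f\,dE_\pi,
\end{equation}
over $\cA=\{\pi\in\cM:\|\pi\|_F<\infty\}$. We denote the supremum by $v^\star$, and the supremum without adaptedness by $v_{\rm ant}$.

\paragraph{Causal factor.}
For $\operatorname{Im}z>0$, let $\rho_z$ be the probability measure on $\R$ with density proportional to $|\omega-z|^{-2}$. The outer factor of $\widehat f$ is the zero-free analytic function determined by
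\begin{equation}\label{eq:outer}
\log|\widehat f_+(z)|=\tfrac12\int\log\widehat f\,d\rho_z,
\qquad \widehat f_+(i)>0.
\end{equation}
Its nontangential boundary values exist and satisfy $|\widehat f_+|^2=\widehat f$ Lebesgue-almost everywhere \citep[Chap.~17]{Rudin}. We fix any conjugate-symmetric Borel version for which this equality holds everywhere, and call the corresponding filter $\sF_+$.

We work with the bounded filter $\sH=\sF_+^{-1}$, whose symbol $\widehat h=1/\widehat f_+$ vanishes where $\widehat f=\infty$. Its adjoint is $\sH^*=\sF_-^{-1}$, where $\sF_-=\sF_+^*$, and the friction operator is $\sF=\sF_-\sF_+$. By \eqref{eq:spectral} and \eqref{eq:assumptions}, $\sH$ is injective, its range consists of all positions of finite friction, and
\begin{equation}\label{eq:isometry}
\|\sH y\|_F^2=\tfrac12\|y\|^2.
\end{equation}

\subsection{Wiener--Hopf solution}

Under \eqref{eq:assumptions}, and with no further hypothesis, we prove
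\begin{equation}\label{eq:range}
\sF_+\cA=\cM,\qquad \cA\text{ is dense in }\cM.
\end{equation}
For every $\alpha\in\cM$ the optimizer is unique. With $\xi=\sF_-^{-1}\alpha$,
\begin{gather}
\pi^\star=(\sP\sF\sP)^{-1}\alpha=\sF_+^{-1}\sP\sF_-^{-1}\alpha,
\label{eq:policy}\\
v^\star=\tfrac12\|\sP\xi\|^2=\|\pi^\star\|_F^2
=\tfrac12\langle\alpha,\pi^\star\rangle,
\label{eq:value}\\
v_{\rm ant}-v^\star=\tfrac12\|\xi-\sP\xi\|^2.
\label{eq:gap}
\end{gather}
As in Ref.~\citep{Smerlak}, the compression is defined by its quadratic form. Thus $\sP\sF\sP\pi=\alpha$ means that $\pi\in\cA$ and $\langle\sF_+\pi,\sF_+w\rangle=\langle\alpha,w\rangle$ for all $w\in\cA$.

The point to be proved is that an adapted position $\sH y$ cannot come from an input $y$ that looks ahead. Let $r=y-\sP y$ be the unpredictable part of the input. Since $\sH$ is causal, $\sH r=\sH y-\sH\sP y$ is adapted. It stays adapted after any causal filter $\sL$, so $\langle r,\sL\sH r\rangle=0$. We can therefore conclude that $r=0$ as soon as we have a causal \emph{test filter} $\sL$ with
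\begin{equation}\label{eq:positive}
\langle r,\sL\sH r\rangle>0\qquad(r\neq0).
\end{equation}
The test filter need not invert $\sH$, even approximately. By \eqref{eq:spectral}, it is enough that the symbol of $\sL\sH$ have positive real part wherever $\widehat f$ is finite. Proposition~\ref{prop:criterion} derives \eqref{eq:range}--\eqref{eq:gap} from this inequality, and Propositions~\ref{prop:markets} and~\ref{prop:general} supply the test filters.

\section{Explicit solutions}\label{sec:explicit}

For the closed-form factors of Ref.~\citep{Smerlak}, we can take $\sL=I$. We check this first and then recover the policies for an Ornstein--Uhlenbeck (OU) predictor.

\subsection{Closed-form factors}\label{sec:phase}

Each of these factors has the form
\begin{equation}\label{eq:family}
\begin{gathered}
\widehat f_+(z)=c\,(a-iz)\,d(z)^\kappa,\\
d(z)=\frac{\Omega-iz}{\theta_m-iz}\quad\text{or}\quad
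d(z)=\frac1{\theta_m-iz},
\end{gathered}
\end{equation}
with $a,c>0$, $0\leq\theta_m<\Omega$, and $0\leq\kappa\leq1$. Instantaneous costs correspond to $\kappa=0$. The first choice of $d$ gives exponential impact with instantaneous costs ($\kappa=1$) and the cutoff markets. The second gives the Bessel markets and pure power-law impact ($\theta_m=0$).

For $\omega>0$, the phase of $a-i\omega$ lies in $(-\pi/2,0)$ and that of $d(\omega)^\kappa$ lies in $[0,\pi/2]$. Their sum lies strictly between $-\pi/2$ and $\pi/2$. At $\omega=0$ the factor is positive or infinite. Hence $\re\widehat h>0$ wherever $\widehat f$ is finite, which gives \eqref{eq:positive} with $\sL=I$.

Causality of $\sH$ is also elementary here. The function $\widehat h$ is analytic in the upper half-plane and continuous on its closure, including infinity. The variable $(1-iz)^{-1}$ maps this closure onto a closed disk, so $\widehat h$ is a uniform limit of real polynomials in that variable. Thus $\sH$ is a norm limit of polynomials in the moving average $\sR$. Together with Proposition~\ref{prop:criterion}, this proves \eqref{eq:range}--\eqref{eq:gap} for these markets without any theory of boundary values.

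\subsection{Ornstein--Uhlenbeck predictors}

Suppose that $\sP\sU_s\alpha=e^{-\theta s}\alpha$ for $s\geq0$, with $\theta>0$. Then $\sP\xi=\widehat h(i\theta)\alpha$ (Appendix~\ref{app:ou}), so
\begin{equation}\label{eq:ou}
\pi^\star=\widehat h(i\theta)\,\sH\alpha,\qquad
v^\star=\tfrac12\widehat h(i\theta)^2\|\alpha\|^2.
\end{equation}

\paragraph{Instantaneous costs.}
Take $\beta=0$, $\lambda>0$, and $\widehat g=\eta>0$. Then $\widehat f_+(z)=\sqrt\eta\,(a-iz)$ with $a=\sqrt{\lambda/\eta}$, and
\[
(\partial_t+a)\pi^\star=\frac{\alpha}{\eta(a+\theta)}.
\]
This is the stationary form of the rule of \citet{GarleanuPedersen}.

\paragraph{Power-law impact.}
Take $\beta>0$, $\lambda=0$, and $\widehat g=\gamma|\omega|^{2\nu-2}$, with $\gamma>0$ and $1/2<\nu<1$. Now $\widehat f_+(z)=\sqrt\gamma\,(\beta-iz)(-iz)^{\nu-1}$, and \eqref{eq:ou} gives Smerlak's fractional policy:
\begin{equation}\label{eq:fractional}
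\begin{gathered}
\pi^\star=\frac{\theta^{1-\nu}}{\gamma(\beta+\theta)}
(\partial_t+\beta)^{-1}\partial_t^{1-\nu}\alpha,\\
v^\star=\frac{\|\alpha\|^2}{2\gamma}\,
\frac{\theta^{2-2\nu}}{(\beta+\theta)^2}.
\end{gathered}
\end{equation}
At fixed variance, the derivative of $\log v^\star$ in $\theta$ is $2(1-\nu)/\theta-2/(\beta+\theta)$. The most valuable mean-reversion rate is therefore $\beta(1-\nu)/\nu$.

\section{Scope and extensions}\label{sec:scope}

\paragraph{Necessity of the range condition.}
Let $\sH$ be any causal filter with $|\widehat h|^2=1/\widehat f$, and suppose that $\sH\sP\sH^*\alpha$ is optimal for every $\alpha\in\cM$. Given $\sH y\in\cA$, put $r=y-\sP y$. Then $w=\sH r$ belongs to $\cA$, and the first-order condition in the direction $w$ reads
\[
\langle\alpha,w\rangle=\langle\sP\sH^*\alpha,r\rangle=0.
\]
Choosing $\alpha=w$ gives $w=0$, hence $r=0$. So $\cA=\sH\cM$, and every proof of the policy formula for a given market also proves its range condition.

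\paragraph{Comparison of the proofs.}
For a general outer factor, both proofs use the causality of bounded analytic filters, and both end by completing a square. Between these steps, Ref.~\citep{Smerlak} introduces a regularizing family $R_\varepsilon$, bounds $\sF_+R_\varepsilon$, and uses convergence both strongly and in the friction norm. It then repeats the argument with a second family $Q_\varepsilon$ for friction that diverges at zero. We use the single member $Q_1$ and the sign of its real part. For the factors \eqref{eq:family}, we need neither that filter nor the general causality statement.

\paragraph{General friction.}
Proposition~\ref{prop:general} goes beyond the original result. It requires no growth bound, and no compatibility between the factor and singular spectral components such as sinusoidal predictors. Its proof does involve a limit, and it is not needed for the markets of Ref.~\citep{Smerlak}. We do not revisit that paper's Mat\'ern comparisons, finite horizons, or nonlinear costs.

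\section{Conclusion}

The forecast-and-filter rule rests on one property of the inverse friction factor: its output is adapted exactly when its input is. We have obtained this property by testing the unpredictable part of the input against its own filtered image. In the closed-form markets, the test succeeds because the phase lag from adjusting exposure and the phase lead from impact decay have opposite signs, and neither exceeds a quarter turn. For all scalar friction satisfying \eqref{eq:assumptions}, the range and density conditions are consequences of the model.

\appendix
\section{Derivation of the optimal filter}\label{app:short}

\subsection{Positivity and projection}

We keep the setting of Section~\ref{sec:setting}. The next proof uses only that $\sH$ is a bounded injective filter onto the positions of finite friction, together with \eqref{eq:isometry}.

\begin{proposition}[Positivity criterion]\label{prop:criterion}
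Suppose that $\sH$ is causal. Suppose also that each nonzero $r\in\cH$ satisfies $\langle r,\sL\sH r\rangle>0$ for some causal filter $\sL$ defined on the range of $\sH$. Then $\sF_+\cA=\cM$, and for every $\alpha\in\cM$ the optimizer is unique and \eqref{eq:policy}--\eqref{eq:gap} hold. If the filters $\sL$ can be chosen bounded, then $\cA$ is dense in $\cM$.
\end{proposition}

\begin{proof}
Let $\sH y$ be adapted and put $r=y-\sP y$. Then $\sH r=\sH y-\sH\sP y\in\cM$, while $r\perp\cM$. So $\langle r,\sL\sH r\rangle=0$ for every such $\sL$, and $r=0$. Thus $\cA=\sH\cM$.

If $x\in\cM$ is orthogonal to $\sH\cM$, then $\langle x,\sL\sH x\rangle=\langle x,\sH\sL x\rangle=0$ for every bounded causal $\sL$. This gives the density statement.

By \eqref{eq:isometry}, for every $y\in\cH$,
\[
J(\sH y)=\tfrac12\|\xi\|^2-\tfrac12\|y-\xi\|^2.
\]
The unique maximizer is $y=\xi$ over $\cH$ and $y=\sP\xi$ over $\cM$. Substituting these gives \eqref{eq:value} and \eqref{eq:gap}. Finally, $\sP\sF\sP(\sH y)=\alpha$ says that $y\in\cM$ and $y-\xi\perp\cM$. Its only solution is $y=\sP\xi$, which proves \eqref{eq:policy}.
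\end{proof}

Proposition~1 of Ref.~\citep{Smerlak} is the case $\sL=\sF_+$. Its hypothesis $\sF_+\cA=\cM$ makes both $\sH$ and $\sF_+$ causal, and then $\sL\sH=I$.

The density argument also applies to $\sR$, whose symbol has positive real part. Hence $\sR\cM$ is dense in $\cM$, and $\sH\sR\cM$ is dense in $\cA$ for the friction norm. These positions have finite-variance trading rates, so $\cA$ is the completion of the ordinary strategies, as in Ref.~\citep{Smerlak}.

\subsection{A single test filter}

We now produce the test filter. We use the standard fact that a bounded symbol is causal if it agrees Lebesgue-almost everywhere with the boundary values of a bounded analytic function on the upper half-plane. A proof is given in Proposition~\ref{prop:analytic}. In particular, $\sH$ is causal, because \eqref{eq:outer} gives $|\widehat h(z)|^2\leq1/\inf\widehat f$.

\begin{proposition}[Quadratic growth]\label{prop:markets}
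Assume \eqref{eq:assumptions} and
\begin{equation}\label{eq:growth}
\widehat f(\omega)\leq C(\omega^2+\omega^{-2}),\qquad\omega\neq0.
\end{equation}
Then one bounded causal filter satisfies \eqref{eq:positive} for all $r\ne0$, and \eqref{eq:range}--\eqref{eq:gap} hold.
\end{proposition}

\begin{proof}
Let $q(z)=-iz/(1-iz)^2$. For real $\omega\neq0$,
\[
\re q(\omega)=\frac{2\omega^2}{(1+\omega^2)^2}>0,
\qquad |q(\omega)|^2\widehat f(\omega)\leq C.
\]
Since $a-iz$ is the outer factor of $a^2+\omega^2$ for $a\geq0$, the product $q\widehat f_+$ is the outer factor of $|q|^2\widehat f$. By \eqref{eq:outer}, it is bounded by $\sqrt C$ on the half-plane. Give $\sL$ the symbol $q\widehat f_+$ for $\omega\neq0$ and the value $\widehat h(0)$ at zero. Then $\sL$ is bounded and causal. The symbol of $\sL\sH$ is $q$ for $\omega\neq0$ and $1/\widehat f(0)$ at zero, so its real part is positive wherever $\widehat f$ is finite. Apply Proposition~\ref{prop:criterion}.
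\end{proof}

Condition \eqref{eq:growth} includes every symbol with $\widehat f\leq C(1+\omega^2)$. It also includes power-law impact, with or without instantaneous cost or cutoff, since there $\widehat g\leq C'(1+\omega^{-2})$. These are all the cases verified in Ref.~\citep{Smerlak}.

\section{Analytic filters and general friction}\label{app:analytic}

\subsection{Causality of analytic filters}

We include a proof of the fact used above because spectral measures may charge Lebesgue-null sets. It follows the classical Wold--Kolmogorov separation of the remote past. We use Fatou's theorem: a bounded analytic function $\psi$ on the upper half-plane has nontangential limits almost everywhere, and $\psi(z)=\int\psi\,d\rho_z$ \citep[Chaps.~11 and 17]{Rudin}.

\begin{proposition}[Analytic filters]\label{prop:analytic}
Let $\psi$ be bounded and analytic on the upper half-plane, with $\psi(-\bar z)=\overline{\psi(z)}$. Every filter $\Psi$ whose symbol is bounded and equals the boundary values of $\psi$ Lebesgue-almost everywhere is causal.
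\end{proposition}

\begin{proof}
The variable $\zeta(z)=(1+iz)/(1-iz)$ maps the half-plane onto the unit disk. On the real line it is the symbol of the causal isometry $\sV=2\sR-I$. Expand $\psi=\sum_{k\geq0}a_k\zeta^k$, with real $a_k$. For $0<\tau<1$, the norm-convergent series $\Psi_\tau=\sum_ka_k\tau^k\sV^k$ is causal. By Fatou's theorem and dominated convergence, $\Psi_\tau e\to\Psi e$ as $\tau\uparrow1$ whenever $E_e$ has a density. Thus $\Psi e\in\cM$ for every such $e\in\cM$.

Let $x\in\cM$, and let $e_T$ be $x$ minus its projection on $\sU_{-T}\cM$. For $s\geq T$, the lag $\sU_{-s}e_T$ lies in $\sU_{-T}\cM$ and is orthogonal to $e_T$. The autocovariance of $e_T$ therefore has compact support, so $E_{e_T}$ has a density and $\Psi e_T\in\cM$.

As $T\to\infty$, $x-e_T$ converges to the projection $x'$ of $x$ on $\bigcap_T\sU_{-T}\cM$. This subspace of $\cM$ is invariant under all shifts, hence under every bounded filter. So $\Psi x=\Psi x'+\lim_T\Psi e_T$ belongs to $\cM$.
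\end{proof}

\subsection{Friction of arbitrary growth}

Without \eqref{eq:growth}, we obtain test filters by capping the friction. This truncation is a standard device for outer functions.

\begin{proposition}[General friction]\label{prop:general}
Under \eqref{eq:assumptions} alone, \eqref{eq:range}--\eqref{eq:gap} hold for every version of the outer factor allowed in Section~\ref{sec:setting}.
\end{proposition}

\begin{proof}
Let $\psi_n$ be the outer factor of $\min(\widehat f,n)$, and put $q_n=\psi_n\widehat h$. By \eqref{eq:outer}, $|\psi_n|\leq\sqrt n$ and $|q_n|\leq1$. Dominated convergence in \eqref{eq:outer} gives $q_n(i)\to1$, so
\[
\int|1-q_n|^2d\rho_i\leq2-2q_n(i)\longrightarrow0.
\]
Along a subsequence, $\psi_n\widehat h\to1$ outside a symmetric Borel set $N$ of Lebesgue measure zero. Give $\sL_n$ the symbol $\psi_n$ outside $N$ and the complex conjugate of $\widehat h$ on $N$. By Proposition~\ref{prop:analytic}, the bounded filters $\sL_n$ and $\sH$ are causal. For $r\neq0$, dominated convergence gives
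\[
\langle r,\sL_n\sH r\rangle\longrightarrow
E_r(\R\setminus N)+\int_N\frac{dE_r}{\widehat f}>0.
\]
Some $\sL_n$ is therefore a test filter for $r$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\subsection{The OU forecast}\label{app:ou}

We finally evaluate the forecast used in \eqref{eq:ou}. For $x\in\cM$ and $s\geq0$, the OU assumption gives $\langle\alpha,\sU_{-s}x\rangle=e^{-\theta s}\langle\alpha,x\rangle$. Integrating and iterating, we obtain
\[
\langle\alpha,\sV^kx\rangle=\zeta(i\theta)^k\langle\alpha,x\rangle,
\qquad k\geq0.
\]
Let $\sH_\tau$ be the series of Proposition~\ref{prop:analytic} for $\psi=\widehat h$. Then $\langle\alpha,\sH_\tau x\rangle\to\widehat h(i\theta)\langle\alpha,x\rangle$. The autocovariance of $\alpha$ is integrable, so $E_\alpha$ has a density and $\sH_\tau^*\alpha\to\xi$. Hence $\langle\xi,x\rangle=\widehat h(i\theta)\langle\alpha,x\rangle$ for all $x\in\cM$, which is $\sP\xi=\widehat h(i\theta)\alpha$.

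\begin{thebibliography}{99}

\bibitem[Obizhaeva and Wang(2013)]{ObizhaevaWang}
A.~A. Obizhaeva and J.~Wang, Optimal trading strategy and supply/demand dynamics, J. Financ. Mark. \textbf{16}, 1 (2013).

\bibitem[Bouchaud et~al.(2004)]{Bouchaud}
J.-P. Bouchaud, Y.~Gefen, M.~Potters, and M.~Wyart, Fluctuations and response in financial markets: The subtle nature of `random' price changes, Quant. Finance \textbf{4}, 176 (2004).

\bibitem[Smerlak(2026)]{Smerlak}
M.~Smerlak, Optimal trading filters and the value of predictive signals, arXiv:2610.24558 (2026).

\bibitem[Wiener(1949)]{Wiener}
N.~Wiener, \emph{Extrapolation, Interpolation, and Smoothing of Stationary Time Series} (MIT Press, Cambridge, MA, 1949).

\bibitem[Bode and Shannon(1950)]{BodeShannon}
H.~W. Bode and C.~E. Shannon, A simplified derivation of linear least square smoothing and prediction theory, Proc. IRE \textbf{38}, 417 (1950).

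\bibitem[Devinatz and Shinbrot(1969)]{DevinatzShinbrot}
A.~Devinatz and M.~Shinbrot, General Wiener--Hopf operators, Trans. Amer. Math. Soc. \textbf{145}, 467 (1969).

\bibitem[Staffans(1997)]{Staffans}
O.~J. Staffans, Quadratic optimal control of stable systems through spectral factorization, Math. Control Signals Syst. \textbf{8}, 167 (1995); Quadratic optimal control of stable well-posed linear systems, Trans. Amer. Math. Soc. \textbf{349}, 3679 (1997).

\bibitem[Weiss and Weiss(1997)]{WeissWeiss}
M.~Weiss and G.~Weiss, Optimal control of stable weakly regular linear systems, Math. Control Signals Syst. \textbf{10}, 287 (1997).

\bibitem[Youla et~al.(1959)]{Youla}
D.~C. Youla, L.~J. Castriota, and H.~J. Carlin, Bounded real scattering matrices and the foundations of linear passive network theory, IRE Trans. Circuit Theory \textbf{6}, 102 (1959).

\bibitem[Willems(1969)]{Willems}
J.~C. Willems, Stability, instability, invertibility and causality, SIAM J. Control \textbf{7}, 645 (1969).

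\bibitem[Picard et~al.(2013)]{Picard}
R.~Picard, S.~Trostorff, M.~Waurick, and M.~Wehowski, On non-autonomous evolutionary problems, arXiv:1302.1304 (2013), Theorem~2.15.

\bibitem[Kryhin et~al.(2026)]{Kryhin}
S.~Kryhin, T.~Mouzykantskii, and V.~Sudhir, Forecasting in the presence of scale-free noise, arXiv:2601.22294 (2026).

\bibitem[Rudin(1987)]{Rudin}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd ed. (McGraw-Hill, New York, 1987). The results are stated there for the disk and transfer by the map $\zeta$ of Appendix~\ref{app:analytic}.

\bibitem[G\^arleanu and Pedersen(2016)]{GarleanuPedersen}
N.~G\^arleanu and L.~H. Pedersen, Dynamic portfolio choice with frictions, J. Econ. Theory \textbf{165}, 487 (2016).

\end{thebibliography}
\end{document}
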